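\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\def\RR{\mathbb{R}}
\def\X{\mathcal{X}}
\def\U{\mathcal{U}}
\def\W{\mathcal{W}}
\def\C{\mathcal{C}}
\def\Z{\mathcal{Z}}
\def\HH{\mathcal{H}}
\def\bc{\mathbf{c}}
\def\bw{\mathbf{w}}

\title{\textbf{Optimal Average Cost under a Curvature Condition in Robust Nonlinear MPC using DC Tubes and an Adaptive Terminal Law}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{\textbf{Abstract---}}%
Tube model predictive control (MPC) based on difference-of-convex (DC) models bounds the average stage cost by a constant $\beta$ that is fixed by the terminal design. We give a deterministic algorithm, solving at most one convex program per time step, that improves this bound in two ways. Under the usual terminal conditions and initial feasibility, it satisfies the constraints robustly and replaces $\beta$ by a quantity, never larger, that depends on the disturbances that occur. Under an additional local condition on contraction and curvature, it replaces $\beta$ by the optimum over all admissible causal controllers. The same algorithm then attains the min--max average cost and the optimal average cost for every stationary ergodic disturbance of unknown law, and it matches every admissible fading-memory controller chosen in hindsight. The condition holds for sufficiently small disturbances if the model is smooth near an interior target and the terminal gain is LQ-optimal. It also covers contractive, weakly curved plants with saturating inputs. For the hindsight guarantee, the curvature threshold cannot be raised for any deterministic controller.

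\section{Introduction}

Robust MPC enforces constraints on an uncertain system by optimizing a tube that contains its possible future trajectories. For nonlinear systems the tube optimization is generally nonconvex. If the dynamics are a difference of convex functions, replacing the concave terms by their tangents gives a convex restriction, and no separate bounds on linearization errors are needed \cite{dc22,yana}.

Doff-Sotta, A-Rahman and Cannon \cite{source} develop this approach for data-driven models with additive disturbances. Their main performance result \cite[Theorem~5]{source} is
\begin{equation}\label{eq:old}
\bar\ell:=\limsup_{t\to\infty}\frac1t\sum_{n=0}^{t-1}\bigl(\|x[n]\|_Q^2+\|u[n]\|_R^2\bigr)\le\beta ,
\end{equation}
where $\beta$ is the worst-case defect in the Lyapunov inequality of a linear terminal law. This constant does not depend on the disturbances that occur, and it can exceed the best achievable cost by an arbitrary factor (Section~\ref{sec:gap}). Related work establishes convergence of DC tubes to a preselected invariant set using a single convex program per step \cite{bada}, and input-to-state stability of nonlinear MPC with disturbance feedback \cite{leeman}. These results do not compare the closed-loop cost with the optimum over causal controllers.

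Such comparisons are studied in online control. For linear plants, regret bounds are known against linear policies \cite{agarwal}, with safety constraints \cite{jiang}, and against general policy classes \cite{foster,xu}. For nonlinear plants, randomized switching competes with a finite set of controllers \cite{nakamura}, and policy gradient methods find the best policy in a parametric class if the plant is nearly linear \cite{qu,han}. Closest to our adaptation law is the method of Lin et al.\ \cite{lin}. It has sublinear policy regret when its surrogate costs are convex in the policy parameter, and a local regret guarantee otherwise. Optimality under an unknown law has precedents in decision problems without controlled dynamics \cite{algoet} and in control over finite alphabets \cite{farias}. We know of no earlier robust nonlinear MPC that attains the min--max, stochastic and hindsight optima together.

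We keep the convex program of \cite{source}, remove its line search, and add a learned correction to the terminal law near the target. This gives three results.
(i) Under the hypotheses of \cite{source}, a finite-time bound in terms of the realized disturbances holds and implies \eqref{eq:old} (Theorem~\ref{th:realized}). This part is elementary.
(ii) Under the additional Assumption~\ref{as:local}, the average cost is optimal in the min--max and stochastic senses and is no larger than that of any admissible fading-memory trajectory (Theorem~\ref{th:optimal}). This is the main result. The competing controllers may be nonlinear and may use the whole constraint set. For smooth models the assumption holds with small disturbances, given an interior target and the LQ terminal gain (Proposition~\ref{prop:small}).
(iii) For the hindsight guarantee, the curvature threshold is sharp and smoothness at the target cannot be dropped (Section~\ref{sec:sharp}).

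Section~\ref{sec:model} describes the model and the tube optimization, and Section~\ref{sec:alg} the algorithm. The guarantees are proved in Section~\ref{sec:theory} and illustrated in Section~\ref{sec:examples}.

\textit{Notation:}
We write $\|x\|$ for the Euclidean norm and $\|x\|_P^2=x^\top Px$. Closed-loop states, inputs and disturbances at time $n$ are $x[n],u[n],w[n]$. Vector inequalities and maxima are componentwise, and $\inf\emptyset=\infty$.

\section{System model and DC tubes}\label{sec:model}

\subsection{System model}

The plant is
\begin{equation}\label{eq:sys}
x[n+1]=f(x[n],u[n])+w[n],\qquad f=g-h,\qquad w[n]\in\W,
\end{equation}
where $g,h:\RR^{n_x}\times\RR^{n_u}\to\RR^{n_x}$ have convex components and $\W$ is compact. The target equilibrium is moved to the origin, so $f(0,0)=0$. The constraints are $x[n]\in\X$ and $u[n]\in\U$, with $\X,\U$ compact and convex. The state is measured, so $w[n]$ is known at time $n+1$. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$, and $\ell_n:=\ell(x[n],u[n])$.

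The terminal ingredients are a gain $\hat K$, a cost $V(x)=\|x\|_{\hat Q}^2$ with $\hat Q\succ0$, and a compact convex set $\hat\X$ with $0\in\hat\X\subseteq\X$. Let $\bar V=\max_{\hat\X}V$. We express inputs as $u=\hat Kx+c$, call $c$ the correction, and for $z=(x,c)$ define
\[
F(z)=f(x,\hat Kx+c),\qquad L(z)=\ell(x,\hat Kx+c),\qquad
\Z=\{z: x\in\X,\ \hat Kx+c\in\U\}.
\]
Note that $L$ is a positive definite quadratic form and $\Z$ is compact.

\begin{assumption}\label{as:terminal}
For a known function $\sigma$, and for all $x\in\hat\X$ and $w\in\W$,
\begin{equation}\label{eq:terminal}
\hat Kx\in\U,\qquad F(x,0)+w\in\hat\X,\qquad
L(x,0)+V(F(x,0)+w)-V(x)\le\sigma(w)\le\beta .
\end{equation}
\end{assumption}

Setting $x=0$ shows that $\sigma\ge0$. With $\sigma\equiv\beta$ these are exactly the robust terminal conditions of \cite{source}. If the nominal condition $L(x,0)+V(F(x,0))\le V(x)$ of that paper also holds on $\hat\X$, one can take
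\begin{equation}\label{eq:sigma}
\sigma(w)=\min\bigl\{\beta,\ V(w)+2(\bar V\,V(w))^{1/2}\bigr\}.
\end{equation}

\subsection{Convex tube optimization}

Following \cite{source}, the tube cross-sections $\X_k=\{x:\Gamma x\le q_k\}$ are nonempty boxes or simplices, whose vertices are linear in $q_k$. Write $\Gamma f=g_\Gamma-h_\Gamma$ with $g_\Gamma,h_\Gamma$ componentwise convex, and let $\bar w=\max_{w\in\W}\Gamma w$. Choose any gains $K_k$ and any affine minorants $\hat h_k\le h_\Gamma$, for instance tangents along a predicted trajectory. For a cost bound $\gamma$, the MPC optimization is
\begin{equation}\label{eq:cvx}
\begin{aligned}
\min_{v_{0:N-1},\,q_{0:N}}\ & J=\sum_{k=0}^{N-1}\max_{x\in\X_k}\ell(x,v_k+K_kx)+\max_{x\in\X_N}V(x)\\
\text{s.t. }\ & J\le\gamma,\quad x[n]\in\X_0,\quad \X_N\subseteq\hat\X,\quad\text{and for all $k<N$, $x\in\X_k$:}\\
& x\in\X,\quad v_k+K_kx\in\U,\quad (g_\Gamma-\hat h_k)(x,v_k+K_kx)+\bar w\le q_{k+1}.
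\end{aligned}
\end{equation}
It suffices to impose the constraints at the vertices, so \eqref{eq:cvx} is a convex program. Since $\hat h_k\le h_\Gamma$, every feasible point satisfies
\begin{equation}\label{eq:inclusion}
f(x,v_k+K_kx)+w\in\X_{k+1}\qquad\forall x\in\X_k,\ w\in\W .
\end{equation}
We call a feasible point a \emph{plan}. We use the same word for what remains after initial stages are deleted and the others are renumbered. The cost $J$ is then summed over the remaining stages.

\begin{remark}\label{rem:gap}
Assumption~\ref{as:terminal} does not make \eqref{eq:cvx} recursively feasible. Take $f(x,u)=x/3$ in $\RR^2$, $N=1$ and box tubes. Let $\X=\hat\X$ be the unit disc and $\W$ the disc of radius $2/3$. The problem is feasible at $x=0$, because $2\sqrt2/3<1$. The state can then move to the diagonal point of norm $2/3$. There the problem is infeasible for every linearization, because $2\sqrt2/3+2/9>1$. The robust part of \cite[Proposition~1]{source} thus needs a stronger terminal condition. The algorithm below does not rely on it.
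\end{remark}

\section{Tube MPC with an adaptive terminal law}\label{sec:alg}

The controller has two modes, as in \cite{michalska}, and falls back on a stored plan, as in \cite{scokaert}. Choose a compact set $\Omega$ with $0\in\Omega\subseteq\hat\X$ and a compact convex set $\C\ni0$ such that
\begin{equation}\label{eq:safe}
\hat Kx+c\in\U,\qquad F(x,c)+w\in\hat\X\qquad\forall(x,c,w)\in\Omega\times\C\times\W .
\end{equation}
Such sets always exist, since $\C=\{0\}$ qualifies. Let $\Pi$ be the Euclidean projection onto $\C$.

The correction is learned as a function of the history $\omega_n=(w[n-1],w[n-2],\dots)$, padded with zeros. This lies in $\HH=(\W\cup\{0\})^{\mathbb N}$, which is compact in the product topology. Enumerate the monomials in finitely many scalar entries of $\omega$, including the constant, and scale them by positive constants to obtain features $\phi_1,\phi_2,\dots$ with $\sum_i\phi_i^2\le1$ on $\HH$. Their span is dense in $C(\HH)$ by the Stone--Weierstrass theorem. Fix integers $d_n\uparrow\infty$, growing as slowly as desired. For a square-summable sequence $\theta=(\theta^1,\theta^2,\dots)$ of vectors in $\RR^{n_u}$, let
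\begin{equation}\label{eq:features}
\Phi_n\theta=\sum_{i\le d_n}\phi_i(\omega_n)\theta^i,\qquad\text{so that }\|\Phi_n\|\le1 .
\end{equation}

Fix $r,\bar G>0$, and let $r_n=r\sqrt{\log(e+n)}$ and $\eta_n=(n+1)^{-1/2}$. Given $\theta_n$ and a sensitivity matrix $M_n$, compute
\begin{equation}\label{eq:correction}
y_n=\Phi_n\theta_n,\qquad c_n=\Pi(y_n),\qquad
\nu_n=\bar G\,\frac{y_n-c_n}{\|y_n-c_n\|}\quad(\nu_n=0\text{ if }y_n=c_n).
\end{equation}
Let $A_n,B_n$ be the partial derivatives of $F$ with respect to $x$ and $c$ at $z_n=(x[n],c_n)$. Arbitrary matrices may be used where these do not exist. The update is
\begin{equation}\label{eq:update}
\begin{aligned}
H_n&=M_n^\top\nabla_xL(z_n)+\Phi_n^\top\bigl(\nabla_cL(z_n)+\nu_n\bigr),\qquad
M_{n+1}=A_nM_n+B_n\Phi_n,\\
\theta_{n+1}&=\text{projection of }\theta_n-\eta_nH_n\text{ onto }\{\theta:\|\theta\|\le r_{n+1}\}.
\end{aligned}
\end{equation}
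This is online gradient descent \cite{zinkevich} with sensitivities propagated along the realized trajectory, as in \cite{lin}. The term $\nu_n$ adapts a device of \cite{cutkosky} for handling the projection $\Pi$.

Learning is paid for from a budget, in the manner of conservative bandit algorithms \cite{wu}:
\begin{equation}\label{eq:budget}
b_n=b_0+E_n+S(E_n)-\sum_{m<n}\ell_m,\qquad
E_n=\sum_{m<n}\sigma(w[m]),\qquad S(E)=\frac{E}{\log(e+E)} .
\end{equation}
The function $S$ is increasing on $[0,\infty)$. Let $\bar b=\bar V+\max_{\Omega\times\C}L$.

\begin{algorithm}[Adaptive DC tube MPC]\label{alg}
\emph{Initialization.} Set $\theta_0=0$ and $M_0=0$. If $x[0]\in\Omega$, set $b_0=V(x[0])$. Otherwise store a feasible point of \eqref{eq:cvx} with $\gamma=\infty$, and set $b_0=J+\bar V$, where $J$ is its cost.

\emph{Online at times $n=0,1,\dots$:}
\begin{enumerate}
\item If $x[n]\notin\Omega$, make one attempt to solve \eqref{eq:cvx} with $\gamma=b_n-\bar V$. If a feasible point is returned, it replaces the stored plan. If a plan with at least one stage is now stored, apply $u[n]=v_0+K_0x[n]$ and delete that stage. Otherwise apply $u[n]=\hat Kx[n]$. Set $\theta_{n+1}=\theta_n$ and $M_{n+1}=0$.
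\item If $x[n]\in\Omega$, discard any stored plan. If $b_n\ge\bar b$, define $\Phi_n$ by \eqref{eq:features}. If $b_n<\bar b$, set $\Phi_n=0$ and call time $n$ \emph{idle}. Compute \eqref{eq:correction}, apply $u[n]=\hat Kx[n]+c_n$, and perform \eqref{eq:update}.
\end{enumerate}
\end{algorithm}

\begin{remark}
Step 1 has no line search, and its solver may be stopped at any time. Step 2 needs $d_n$ features, one Jacobian, one projection onto $\C$, and $O(d_n)$ further operations for fixed $n_x,n_u$. No statistical model of the disturbance is used.
\end{remark}

\section{Feasibility, optimality, and stability}\label{sec:theory}

Throughout this section we assume \eqref{eq:safe} and that the initialization is possible, that is, $x[0]\in\Omega$ or \eqref{eq:cvx} is initially feasible. The first three results need neither smoothness nor small disturbances.

\begin{proposition}[Feasibility]\label{prop:feas}
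Under Assumption~\ref{as:terminal}, for every disturbance sequence in $\W$, Algorithm~\ref{alg} satisfies $x[n]\in\X$, $u[n]\in\U$ and $b_n\ge0$ for all $n$.
\end{proposition}

\begin{proof}
We show by induction that one of the following holds at each time:
\begin{itemize}
\item[(P)] a plan with at least one stage is stored, $x[n]\in\X_0$, and its cost satisfies $J+\bar V\le b_n$;
\item[(T)] no such plan is stored, $x[n]\in\hat\X$, and $V(x[n])\le b_n$.
\end{itemize}
This is true at $n=0$. Storing a new plan gives (P), and discarding a plan when $x[n]\in\Omega$ turns (P) into (T). By \eqref{eq:budget}, $b_{n+1}\ge b_n-\ell_n+\sigma(w[n])$.

Suppose the input comes from a plan. The constraints hold by \eqref{eq:cvx}, and $x[n+1]\in\X_1$ by \eqref{eq:inclusion}. The remaining plan costs at most $J-\ell_n\le b_{n+1}-\bar V$. This gives (P) at time $n+1$, or (T) if no stage remains.

Otherwise (T) holds. If $u[n]=\hat Kx[n]$, which includes idle times, then \eqref{eq:terminal} gives the constraints, $x[n+1]\in\hat\X$, and $V(x[n+1])\le V(x[n])-\ell_n+\sigma(w[n])\le b_{n+1}$. In the remaining case $x[n]\in\Omega$ and $b_n\ge\bar b$. Then \eqref{eq:safe} gives the constraints and $x[n+1]\in\hat\X$, and $b_{n+1}\ge\bar b-\ell_n\ge\bar V$. In both cases (T) holds at time $n+1$.
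\end{proof}

\begin{theorem}[Realized cost bound]\label{th:realized}
Under Assumption~\ref{as:terminal}, for every disturbance sequence in $\W$ and every $t$,
\begin{equation}\label{eq:realized}
\sum_{n<t}\ell_n\le b_0+\Bigl(1+\frac1{\log(e+E_t)}\Bigr)E_t .
\end{equation}
Consequently $\bar\ell\le\limsup_{t\to\infty}\frac1t\sum_{n<t}\sigma(w[n])\le\beta$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:realized} restates $b_t\ge0$. The second claim follows from $S(E_t)\le S(\beta t)=o(t)$.
\end{proof}

\begin{corollary}[Nominal stability]
If in addition $0\in\W$, $\sigma(0)=0$ and $0\in\operatorname{int}\Omega$, then the origin is asymptotically stable for $w\equiv0$ and attracts every state from which the algorithm can be initialized.
\end{corollary}

\begin{proof}
By \eqref{eq:realized}, $\sum_n\|x[n]\|_Q^2\le b_0$, and $b_0=V(x[0])$ for $x[0]\in\Omega$.
\end{proof}

We turn to optimality. Let $\W_0\subseteq\W$ be nonempty and compact. A \emph{local trajectory} is a sequence $z_n=(x_n,c_n)\in\Omega\times\C$, defined for all $n$ from some starting time, with $x_{n+1}=F(z_n)+w_n$ and $w_n\in\W_0$. Along it, $A_n$ and $B_n$ again denote the partial derivatives of $F$ at $z_n$. We define the costate $p_n$ and the gradient $G_n$ by
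\begin{equation}\label{eq:costate}
p_n=\nabla_xL(z_n)+A_n^\top p_{n+1},\qquad G_n=\nabla_cL(z_n)+B_n^\top p_{n+1} .
\end{equation}
We take the bounded solution, which exists, is unique and is uniformly bounded under (b) below. These quantities depend on future disturbances and appear only in the analysis.

\begin{assumption}\label{as:local}\leavevmode
\begin{itemize}
\item[(a)] \emph{Invariance.} $F(z)+w\in\Omega$ for all $z\in\Omega\times\C$ and $w\in\W_0$, and $\sup_{\W_0}\sigma<\inf_{x\in\X\setminus\Omega}\|x\|_Q^2$.
\item[(b)] \emph{Contraction.} $F$ is continuously differentiable near $\Omega\times\C$. There are $C_A$ and $a<1$ such that $\|A_{n+k-1}\cdots A_n\|\le C_Aa^k$ along all local trajectories. The constant $\Lambda$ and the parameter $\bar G$ bound $\|p_n\|$ and $\|G_n\|$, respectively, along all local trajectories.
\item[(c)] \emph{Curvature.} For some $\kappa$ with $\kappa\Lambda\le1$, and all $z\in\Omega\times\C$ and $z'\in\Z$,
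\[
\|F(z')-F(z)-DF(z)(z'-z)\|\le\kappa L(z'-z).
\]
\item[(d)] \emph{Range of corrections.} Either $\Z\subseteq\X\times\C$, or $\C$ is a Euclidean ball centred at $0$ and $c_n^\top G_n\ge0$ along local trajectories whenever $c_n\in\partial\C$.
\end{itemize}
\end{assumption}

The first alternative in (d) holds for $\hat K=0$ and $\C=\U$, in which case the input may saturate persistently (Section~\ref{sec:sat}). The second is provided by the next result, which also covers open-loop unstable plants.

\begin{proposition}[Small disturbances]\label{prop:small}
Let Assumption~\ref{as:terminal} hold with $0\in\operatorname{int}\U$, $0\in\W\subset\operatorname{int}\hat\X$, and $\sigma(w)\to0$ as $w\to0$. Suppose that $f$ has a Lipschitz derivative near the origin, that its linearization $(A,B)$ there is stabilizable, and that $\hat K$ is the LQ-optimal gain for $(A,B,Q,R)$. Then there are $\Omega,\C,\bar G$ and $\delta>0$ such that \eqref{eq:safe} and Assumption~\ref{as:local} hold with $\W_0=\{w\in\W:\|w\|\le\delta\}$.
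\end{proposition}

\begin{proof}
Let $\bar A=A+B\hat K$ and let $P\succ0$ be the Riccati solution, so that
\begin{equation}\label{eq:riccati}
P=Q+\hat K^\top R\hat K+\bar A^\top P\bar A,\qquad R\hat K+B^\top P\bar A=0 .
\end{equation}
The induced norm $a_0=\|\bar A\|_P$ is less than $1$. Choose $\mu$ with $a_0\mu+\|Bc+w\|_P<\mu$ for all $\|c\|,\|w\|\le1$, and set
\[
\C=\{c:\|c\|\le\rho\},\qquad\Omega=\{x:\|x\|_P\le\mu\rho\},\qquad\delta=\varepsilon\rho .
\]
The estimates below hold as $\rho\to0$, uniformly in $\varepsilon\in(0,1]$.

On $\Omega\times\C$ we have $F(z)=\bar Ax+Bc+O(\rho^2)$ and $DF(z)=[\bar A\ \ B]+O(\rho)$. For small $\rho$ this gives $\Omega\subseteq\hat\X$, \eqref{eq:safe}, the invariance in (a), and $\|A_n\|_P\le(1+a_0)/2$. Hence (b) holds with $\Lambda=O(\rho)$ and a suitable $\bar G$.

For $z'$ in a fixed neighbourhood of the origin, the remainder in (c) is $O(\|z'-z\|^2)$ because $DF$ is Lipschitz there. For all other $z'\in\Z$, the remainder is bounded and $\|z'-z\|$ is bounded away from zero. So $\kappa$ can be chosen independently of $\rho$, and $\kappa\Lambda\le1$ for small $\rho$.

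For (d), let $\zeta_n=p_n-2Px_n$, which is bounded. Substitute $p_{n+1}=\zeta_{n+1}+2P(\bar Ax_n+Bc_n+w_n)+O(\rho^2)$ in \eqref{eq:costate} and use \eqref{eq:riccati}:
\begin{align*}
\zeta_n&=\bar A^\top(\zeta_{n+1}+2Pw_n)+O(\rho^2),\\
G_n&=2(R+B^\top PB)c_n+B^\top(\zeta_{n+1}+2Pw_n)+O(\rho^2).
\end{align*}
The first equation gives $\zeta_n=O(\delta+\rho^2)$. If $\|c_n\|=\rho$, the second then gives $c_n^\top G_n\ge\rho^2\bigl(2\lambda_{\min}(R)-O(\varepsilon+\rho)\bigr)$, which is positive for small $\varepsilon$ and $\rho$. Finally, decreasing $\delta$ preserves all of these properties and yields the inequality in (a).
\end{proof}

With $\sigma$ as in \eqref{eq:sigma}, the radius $\delta$ depends on $\W$ only through a lower bound on its distance from the boundary of $\hat\X$. For a fixed terminal design we therefore have $\W_0=\W$ once $\W$ is small enough.

Assumptions~\ref{as:terminal} and~\ref{as:local} are in force for the rest of this section. The next lemma compares a local trajectory with any trajectory that satisfies the constraints. Its first step is a version of Mangasarian's sufficiency argument \cite{mangasarian}, applied along a trajectory that need not be optimal.

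\begin{lemma}[Global comparison]\label{lem:compare}
Let $z_n$, $n\ge s$, be a local trajectory. Let $z'_n=(x'_n,c'_n)\in\Z$, $n\ge s$, be any trajectory driven by the same disturbances. Then, with $D=4\Lambda\operatorname{diam}\X$,
\begin{equation}\label{eq:compare}
\sum_{n=s}^{t-1}\bigl(L(z_n)-L(z'_n)\bigr)\le\sum_{n=s}^{t-1}G_n^\top\bigl(c_n-\Pi(c'_n)\bigr)+D\qquad\forall t\ge s .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde z_n=(\tilde x_n,\tilde c_n)=z'_n-z_n$. Then $\tilde x_{n+1}=A_n\tilde x_n+B_n\tilde c_n+\varrho_n$, with $\|\varrho_n\|\le\kappa L(\tilde z_n)$ by (c). As $L$ is a quadratic form, $L(z'_n)-L(z_n)=\nabla L(z_n)^\top\tilde z_n+L(\tilde z_n)$. Eliminating $\nabla L(z_n)$ by \eqref{eq:costate} gives
\[
L(z'_n)-L(z_n)=p_n^\top\tilde x_n-p_{n+1}^\top\tilde x_{n+1}+G_n^\top\tilde c_n+\bigl[p_{n+1}^\top\varrho_n+L(\tilde z_n)\bigr].
\]
The bracket is nonnegative because $\kappa\Lambda\le1$. Summing over $n$,
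\begin{equation}\label{eq:support}
\sum_{n=s}^{t-1}\bigl(L(z_n)-L(z'_n)\bigr)\le\sum_{n=s}^{t-1}G_n^\top(c_n-c'_n)+D/2 .
\end{equation}

Now let $z''$ be the local trajectory with $x''_s=0$, the same disturbances, and corrections $c''_n=\Pi(c'_n)$. It exists by (a). Denote its gradients by $G''_n$. If $c'_n\in\C$, then $c''_n=c'_n$. Otherwise the second alternative in (d) applies, $c''_n\in\partial\C$, and $c'_n-c''_n$ is an outward radial vector. In both cases $G_n''^\top(c''_n-c'_n)\le0$. Adding \eqref{eq:support} for the pairs $(z,z'')$ and $(z'',z')$ proves \eqref{eq:compare}.
\end{proof}

\begin{lemma}[Adaptation]\label{lem:adapt}
Suppose $w[n]\in\W_0$ for all $n\ge n_0$. Then the closed loop of Algorithm~\ref{alg} is a local trajectory from some time $n_1$ on. For every continuous $\psi:\HH\to\C$, every $\varepsilon>0$ and all sufficiently large $t$, there is $s\in[n_1,t]$ such that
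\begin{equation}\label{eq:adapt}
\sum_{n<s}\ell_n\le\varepsilon t,\qquad\sum_{n=s}^{t-1}G_n^\top\bigl(c_n-\psi(\omega_n)\bigr)\le\varepsilon t .
\end{equation}
\end{lemma}

\begin{proof}
Let $C$ denote constants that depend only on the problem and algorithm data, $b_0$ and $n_0$. Put $\Delta_t=\sqrt{t+1}\,\log(e+t)$.

\emph{Step 1: entry into $\Omega$.} Let $\beta_0=\sup_{\W_0}\sigma$ and $q=\inf_{\X\setminus\Omega}\|x\|_Q^2$. If $x[n]\notin\Omega$ for $n_0\le n<t$, with $t>n_0$, then \eqref{eq:realized} gives
\[
q(t-n_0)\le b_0+\beta n_0+\beta_0(t-n_0)+S(\beta t).
\]
Since $q>\beta_0$ and $S(\beta t)=o(t)$, this forces $t\le C$. So the first time $n_1\ge n_0$ with $x[n_1]\in\Omega$ satisfies $n_1\le C$. By (a) the closed loop is a local trajectory from then on. By (b) and \eqref{eq:update}, $\|M_n\|\le C$ and $\|H_n\|\le C$ for $n\ge n_1$.

\emph{Step 2: a linear regret bound.} We claim that for $n_1\le s\le t$, any $\theta$ with $\|\theta\|\le r_s$, and any $c'_n\in\C$,
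\begin{equation}\label{eq:regret}
\sum_{n=s}^{t-1}G_n^\top(c_n-c'_n)\le C\Delta_t+2\bar G\sum_{n=s}^{t-1}\|\Phi_n\theta-c'_n\| .
\end{equation}
We have $G_n^\top(c_n-y_n)\le\bar G\|y_n-c_n\|=\nu_n^\top(y_n-c_n)$. Also $\nu_n^\top(c_n-c'_n)\ge0$, because $c_n=\Pi(y_n)$. Therefore
\begin{equation}\label{eq:surrogate}
G_n^\top(c_n-c'_n)\le(G_n+\nu_n)^\top(y_n-c'_n)
\le(G_n+\nu_n)^\top\Phi_n(\theta_n-\theta)+2\bar G\|\Phi_n\theta-c'_n\| .
\end{equation}
Let $\xi_n=M_n^\top p_n$, so that $\|\xi_n\|\le C$. Equations \eqref{eq:update} and \eqref{eq:costate} give the identity
\[
\Phi_n^\top(G_n+\nu_n)=H_n+\xi_{n+1}-\xi_n .
\]
As projection is nonexpansive,
\[
H_n^\top(\theta_n-\theta)\le\frac{\|\theta_n-\theta\|^2-\|\theta_{n+1}-\theta\|^2}{2\eta_n}+\frac{\eta_n}2\|H_n\|^2 .
\]
Since $\eta_n$ decreases and $\|\theta_n-\theta\|\le2r_t$, these terms sum to at most $2r_t^2\sqrt t+C\sqrt t$. Next, $\|\theta_{n+1}-\theta_n\|\le C\eta_n$, and summation by parts gives
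\[
\sum_{n=s}^{t-1}(\xi_{n+1}-\xi_n)^\top(\theta_n-\theta)
=\Bigl[\xi_n^\top(\theta_n-\theta)\Bigr]_{n=s}^{n=t}-\sum_{n=s}^{t-1}\xi_{n+1}^\top(\theta_{n+1}-\theta_n)\le C(r_t+\sqrt t).
\]
Summing \eqref{eq:surrogate} now proves \eqref{eq:regret}.

\emph{Step 3: idle times.} Let $z'$ start from $x[n_1]$ at time $n_1$, with $c'\equiv0$. By \eqref{eq:terminal} its cost up to time $t$ is at most $\bar V+E_t$. Lemma~\ref{lem:compare} and \eqref{eq:regret} with $\theta=0$ give
\[
\sum_{n<t}\ell_n\le E_t+C\Delta_t,\qquad\text{and hence}\qquad b_t\ge S(E_t)-C\Delta_t,\qquad t\ge n_1 .
\]
If a time $\tau\ge n_1$ is idle, then $b_\tau<\bar b$, so $S(E_\tau)\le C\Delta_\tau$. Since $E_\tau\le\beta\tau$, we get $E_\tau\le C\Delta_\tau\log(e+\tau)$. Thus
\begin{equation}\label{eq:idle}
\sum_{n\le\tau}\ell_n\le C\Delta_\tau\log(e+\tau)\qquad\text{for every idle }\tau\ge n_1 .
\end{equation}

\emph{Step 4: choice of $s$.} Choose a finitely supported $\theta$ with $\|\sum_i\phi_i\theta^i-\psi\|\le\varepsilon/(4\bar G)$ on $\HH$. Choose $n_2\ge n_1$ such that $\|\theta\|\le r_{n_2}$ and $\theta^i=0$ for $i>d_{n_2}$. For $t\ge n_2$, let $s$ be the smallest integer in $[n_2,t]$ such that no time in $[s,t)$ is idle. Either $s=n_2$ or $s-1$ is idle, so \eqref{eq:idle} gives the first inequality in \eqref{eq:adapt} for large $t$. By \eqref{eq:regret} with $c'_n=\psi(\omega_n)$, the second sum in \eqref{eq:adapt} is at most $C\Delta_t+\varepsilon t/2$, which is at most $\varepsilon t$ for large $t$.
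\end{proof}

We now define the benchmarks. A trajectory $(x',u')$ of \eqref{eq:sys} has \emph{fading memory} if
\[
u'[n]-\hat Kx'[n]-\psi'(\omega_n)\to0
\]
for some continuous $\psi':\HH\to\RR^{n_u}$. This includes continuous nonlinear disturbance feedback of any finite memory added to $\hat Kx$. An \emph{admissible controller} is any sequence of maps $(w[0],\dots,w[n-1])\mapsto u'[n]$ that, from the given $x[0]$, satisfies the constraints for every disturbance sequence in $\W_0$. Write $\ell'_n=\ell(x'[n],u'[n])$ and define
\[
\beta^\ast=\inf_{\text{admissible}}\ \sup_{w\in\W_0^{\mathbb N}}\ \limsup_{t\to\infty}\frac1t\sum_{n<t}\ell'_n,
\qquad
\beta^\ast(\mathbb P)=\inf_{\text{admissible, Borel}}\ \liminf_{t\to\infty}\frac1t\,\mathbb E\sum_{n<t}\ell'_n .
\]
Here $\mathbb P$ is the law of the disturbance sequence, which the competing controller may know. Both values are at most $\beta$, as is seen by following the initial plan, if there is one, and then the terminal law.

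\begin{theorem}[Optimal average cost]\label{th:optimal}
Under Assumptions~\ref{as:terminal} and~\ref{as:local}, Algorithm~\ref{alg} has the following properties, in addition to those of Proposition~\ref{prop:feas} and Theorem~\ref{th:realized}.
\begin{itemize}
\item[(i)] Let $w[n]\in\W_0$ for all large $n$. Every fading-memory trajectory that is driven by the same disturbances and satisfies the constraints obeys
\[
\limsup_{t\to\infty}\frac1t\sum_{n<t}(\ell_n-\ell'_n)\le0 .
\]
\item[(ii)] $\bar\ell\le\beta^\ast$ for every disturbance sequence in $\W_0$.
\item[(iii)] If the disturbance is a stationary ergodic process in $\W_0$ with law $\mathbb P$, then $\bar\ell\le\beta^\ast(\mathbb P)$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $\psi=\Pi\circ\psi'$ in Lemma~\ref{lem:adapt}, and apply Lemma~\ref{lem:compare} on $[s,t)$. Since $\ell'_n\ge0$, for large $t$,
\[
\sum_{n<t}(\ell_n-\ell'_n)\le2\varepsilon t+D+\bar G\sum_{n<t}\|c'_n-\psi'(\omega_n)\| .
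\]
The last sum is $o(t)$, and $\varepsilon$ is arbitrary.

\emph{Reduction to blocks.} For (ii) and (iii), fix $T\ge1$. For $\bc\in\C^T$ and $\bw\in\W_0^T$, let $J_T(\bc,\bw)$ be the cost of the first $T$ steps of the local trajectory from $x=0$ with these corrections and disturbances. This function is uniformly continuous. By (a), finite pieces of local trajectories can be continued indefinitely, so Lemma~\ref{lem:compare} has three consequences.
\begin{itemize}
\item[(F1)] The cost of any $T$ consecutive steps of a local trajectory is within $D$ of $J_T$, evaluated at the corrections and disturbances of those steps. (Use equal corrections in \eqref{eq:compare}, in both directions.)
\item[(F2)] $J_T(\sum_i\lambda_i\bc^i,\bw)\le\sum_i\lambda_iJ_T(\bc^i,\bw)+D$ for every finite convex combination. (Let $z$ use the combination, and average \eqref{eq:compare} over $i$.)
\item[(F3)] For an admissible controller with corrections $c'_n$, the local trajectory $z''$ from $x=0$ with corrections $\Pi(c'_n)$ satisfies $\sum_{n<t}L(z''_n)\le\sum_{n<t}\ell'_n+D$ for all $t$.
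\end{itemize}
A \emph{rule} is a family of maps $\pi_k:\W_0^k\to\C$, $0\le k<T$. It assigns to $\bw=(w_0,\dots,w_{T-1})$ the causal corrections $\pi(\bw)=(\pi_k(w_0,\dots,w_{k-1}))_{k<T}$. Put $\bw_n=(w[n],\dots,w[n+T-1])$. We claim that for every continuous rule and every disturbance sequence in $\W_0$,
\begin{equation}\label{eq:block}
\bar\ell\le\frac1T\Bigl(D+\limsup_{t\to\infty}\frac1t\sum_{n<t}J_T(\pi(\bw_n),\bw_n)\Bigr).
\end{equation}

For $0\le j<T$, let $z^j$ be the local trajectory from $x=0$ that uses zero corrections before time $j$ and then restarts $\pi$ at times $j,j+T,j+2T,\dots$. For $n\ge T-1$,
\[
\frac1T\sum_{j<T}c^j_n=\frac1T\sum_{k<T}\pi_k(w[n-k],\dots,w[n-1])=:\psi(\omega_n).
\]
Tietze's theorem, followed by $\Pi$, extends $\psi$ to a continuous map from $\HH$ to $\C$. Take $s$ from Lemma~\ref{lem:adapt}, apply \eqref{eq:compare} on $[s,t)$ with $z'=z^j$, and average over $j$. For large $t$ this gives
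\[
\sum_{n<t}\ell_n\le\frac1T\sum_{j<T}\sum_{n<t}L(z^j_n)+2\varepsilon t+O(1)
\le\frac1T\sum_{n<t}\bigl(J_T(\pi(\bw_n),\bw_n)+D\bigr)+2\varepsilon t+O(1),
\]
where $O(1)$ is bounded in $t$. The second inequality uses (F1) and the fact that each time $n$ starts a block of exactly one $z^j$. This proves \eqref{eq:block}.

(ii) Let $\alpha_T=\inf_\pi\sup_\bw J_T(\pi(\bw),\bw)$, where the infimum is over all rules. Consider any admissible controller and its trajectory $z''$ from (F3), and divide time into blocks of length $T$. Once the disturbances in earlier blocks are fixed, the corrections of $z''$ in the next block are given by a rule. The disturbances in that block can therefore be chosen to make $J_T\ge\alpha_T-1$. Repeating this in every block and using (F1) and (F3), we obtain
\begin{equation}\label{eq:lower}
\beta^\ast\ge(\alpha_T-1-D)/T .
\end{equation}

Conversely, take a rule $\pi$ with $\sup_\bw J_T(\pi(\bw),\bw)\le\alpha_T+1$. It may be discontinuous, so we smooth it. Choose $\eta>0$ such that $J_T$ changes by at most $1$ when each disturbance moves by at most $\eta$. Choose finitely many points $w^i\in\W_0$ and a continuous partition of unity $\chi_i$ on $\W_0$, with $\chi_i(w)=0$ when $\|w-w^i\|>\eta$. Given $\bw$, form $\hat\bw$ by independently replacing each $w_k$ by $w^i$ with probability $\chi_i(w_k)$. Then $\bar\pi(\bw)=\mathbb E\,\pi(\hat\bw)$ is a continuous rule. By (F2),
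\[
J_T(\bar\pi(\bw),\bw)\le\mathbb E\,J_T(\pi(\hat\bw),\bw)+D\le\mathbb E\,J_T(\pi(\hat\bw),\hat\bw)+D+1\le\alpha_T+D+2 .
\]
Combining this with \eqref{eq:block} and \eqref{eq:lower} gives $\bar\ell\le\beta^\ast+(3D+3)/T$. Let $T\to\infty$.

(iii) Let $m_T$ be the infimum of $\mathbb E\,J_T(\pi(\bw_0),\bw_0)$ over Borel rules. By (F3), every Borel admissible controller has $\mathbb E\sum_{n<T}\ell'_n\ge m_T-D$. Hence $\beta^\ast(\mathbb P)\ge\liminf_Tm_T/T$.

Continuous functions are dense in $L^1$ of the law of $(w[0],\dots,w[k-1])$. After composing with $\Pi$ and passing to a subsequence, every Borel rule is thus an almost sure limit of continuous rules. By dominated convergence, some continuous rule has expected cost at most $m_T+1$. Birkhoff's ergodic theorem and \eqref{eq:block} give $\bar\ell\le(m_T+1+D)/T$ almost surely. This holds for all $T$ simultaneously, so $\bar\ell\le\liminf_Tm_T/T\le\beta^\ast(\mathbb P)$ almost surely.
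\end{proof}

When $\W_0=\W$, part (ii) is \eqref{eq:old} with the smallest constant that any admissible causal controller can guarantee.

\section{Examples}\label{sec:examples}

\subsection{Comparison with the terminal bound}\label{sec:gap}

Let $f(x,u)=u$, $\U=\C=\W=\W_0=[-1,1]$, $\X=\hat\X=\Omega=[-2,2]$, $Q=\hat Q=1$ and $\hat K=K_k=0$. Both assumptions hold, with $\beta=1$ and $\kappa=0$.

After minimizing over the tube, the cost in \eqref{eq:cvx} is $x[n]^2+\sum_k\bigl(Rv_k^2+(|v_k|+1)^2\bigr)$. So Algorithm~2 of \cite{source} always applies $u=0$, and its average cost equals $\beta=1$ on every sequence of signs $w[n]=\pm1$. If that sequence has some period $T$, the fading-memory input $u'[n]=-w[n-T]/(1+R)$ has average cost $R/(1+R)$. By Theorem~\ref{th:optimal}(i), Algorithm~\ref{alg} does at least as well without knowing $T$. The ratio of the two costs is unbounded as $R\to0$.

The worst-case constant can also improve without limit. Change the disturbance set to $\W=\W_0=[1-\eta,1]$, with $0<\eta<1$. Any linear terminal law with a compact robustly invariant set has $|\hat K|<1$. Under $w\equiv1$ its state tends to $1/(1-\hat K)>1/2$, so $\beta\ge1/4$ for every such design. The input $u\equiv-1$ shows that $\beta^\ast\le\eta^2+R$.

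\subsection{A nonlinear plant with input saturation}\label{sec:sat}

Let $f(x,u)=\frac12\sin x+u$, $\X=\hat\X=\Omega=[-1,1]$, $\U=\C=[-0.2,0.2]$ and $\W=\W_0=[-0.35,0.35]$. Take $Q=1$, $\hat K=0$ and any $R,\hat Q>0$. Invariance holds because $\frac12\sin1+0.55<1$. We have $|A_n|\le\frac12$ and $|\nabla_xL|\le2$, so we may take $\Lambda=4$. Taylor's theorem gives $\kappa=\frac14$. Thus Theorem~\ref{th:optimal} applies on the whole constraint set, although the disturbance can exceed the available input.

\subsection{Sharpness of the curvature condition}\label{sec:sharp}

The construction uses the familiar adversary that reacts to a deterministic decision rule.

\begin{proposition}[Threshold]
For every $\chi>1$ there is a system that satisfies Assumptions~\ref{as:terminal} and~\ref{as:local}, with $\kappa\Lambda\le\chi$ in place of $\kappa\Lambda\le1$, on which no deterministic causal controller with inputs in $\U$ has property (i) of Theorem~\ref{th:optimal}.
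\end{proposition}

\begin{proof}
For small $\varepsilon>0$, let $d=(1+3\varepsilon^2)/2$ and
\begin{gather*}
f(x,u)=(u^2,\varepsilon u),\qquad Q=\hat Q=I,\qquad R=1,\qquad\hat K=0,\qquad\U=\C=[-\varepsilon,\varepsilon],\\
\W=\W_0=[-d,0]\times[-\varepsilon,\varepsilon],\qquad\X=\hat\X=\Omega=[-d,d]\times[-2\varepsilon,2\varepsilon].
\end{gather*}
The set $\X$ is invariant, $A_n=0$, and $\sigma(w)=\|w\|^2$ is valid. We may take $\kappa=1$ and $\Lambda=2(d^2+4\varepsilon^2)^{1/2}$, which tends to $1$ as $\varepsilon\to0$.

For $w[n]=(-d,\varepsilon s_n)$ with $s_n=\pm1$, any input $u$ at time $n$ gives
\[
u^2+\|x[n+1]\|^2=(d^2+\varepsilon^2-\varepsilon^4)+(u^2-\varepsilon^2)^2+2\varepsilon^2s_nu .
\]
Given the controller, choose $s_n$ with $s_nu[n]=|u[n]|$. For its input $u=u[n]$, the last two terms sum to at least $(u^2-\varepsilon^2)^2+2\varepsilon^2u^2\ge\varepsilon^4$. For the two constant inputs $u'\equiv\pm\varepsilon$, they average to zero. Hence one of these two fading-memory trajectories has $\limsup_t\frac1t\sum_{n<t}(\ell_n-\ell'_n)\ge\varepsilon^4$.
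\end{proof}

A kink at the target has the same effect, however small the disturbance. Take $f(x,u)=(|u|,u)$ with the same weights, and $w[n]=(-d,ds_n)$ for any small $d>0$. Then
\[
u^2+\|x[n+1]\|^2=2d^2+3u^2+2d(s_nu-|u|).
\]
The same adversary forces a cost of at least $2d^2$ per step, while the constant inputs $\pm d/3$ average $5d^2/3$.

\section{Conclusions}

Under the standard terminal conditions, DC tube MPC can be run with at most one convex program per step while keeping robust constraint satisfaction and bounding the cost by the realized disturbances. Under Assumption~\ref{as:local}, adapting the terminal law lowers the bound $\beta$ to the optimal average cost, for worst-case disturbances and for every stationary ergodic law at once.

The optimality result has limits. It concerns disturbances in $\W_0$, it uses an exact model, and it is asymptotic, with no rate claimed for the min--max and stochastic statements. In the setting of Proposition~\ref{prop:small} the constraints are active only during transients. Persistently active state constraints are not covered, and we have not tested the algorithm numerically. Extending Lemma~\ref{lem:compare} with the multipliers of the tube constraints is a natural next step.

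\end{document}
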